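# THE LEVEL OF RESOLUTION AT WHICH EMPIRICAL SPLINE COEFFICIENTS BECOME SUFFICIENT FOR A MULTIVARIATE DENSITY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A large sample can be summarized in one pass by its empirical B-spline coefficients of order $r\ge2$ at a level of resolution $j$. Order two is linear binning and order four corresponds to the cubic box spline. We study when this summary is asymptotically sufficient, in the sense of Le Cam, for periodic $s$-Hölder densities in dimension $q$ that are bounded away from zero. We obtain a necessary and sufficient condition on $j$ for every $s>0$ when $q\le2r$, and in any dimension when $s\le r$ or $s\ge q(q+6r)/(8r)$. The condition has three regimes. For $q\le2r$, splines of order $r$ make full use of smoothness up to $2r$, twice their approximation order, and the required level keeps falling beyond that point. For $s<q/2\le r$, the level depends on how many points can be recovered exactly from their coefficients.

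**Keywords:** Multiresolution Analysis, Cubic Box Spline, Linear Binning, Asymptotic Sufficiency, Le Cam Deficiency.

## 1. INTRODUCTION

Density estimation with massive data usually starts by replacing the sample with an array of local sums. García-Fernández and Palacios-González (2022) count observations on a dyadic grid and use the frequencies as weights of cubic box splines. They prove consistency, observe that subsamples can be processed in parallel, and report accuracy close to that of maximum likelihood. Their work leads to a question that precedes the choice of an estimator: at what level of resolution can the sample be discarded without loss?

We study this question for the coefficients of the multiresolution structure itself, in which each observation is counted with the weight given by the scaling function. These coefficients are also computed in one pass and added across subsamples. They determine the linear spline wavelet estimators, and they include linear binning (Jones and Lotwick, 1984).

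Hall and Wand (1996) measure the effect of binning on kernel estimators. A guarantee for all decision problems requires the deficiency of Le Cam (1986). Carter (2002) bounds it for plain counts on an interval, and Reiß (2008) treats discretization in Gaussian regression by means of isometries. Spline coefficients are sufficient for log-spline densities. Approximation by such densities (Barron and Sheu, 1991) therefore gives asymptotic sufficiency when $2^j\gg n^{1/(2\min(s,r))}$. We know of no better published condition, and of no necessary one.

For periodic Hölder densities bounded away from zero, this paper provides: (i) an inequality showing that, uniformly in the sample size, the law of the coefficients depends only weakly on the part of the density orthogonal to the splines; (ii) an algorithm that rebuilds a sample from its coefficients; and (iii) lower bounds valid for every algorithm. When $q\le2r$, or $s\le r$, or $s\ge q(q+6r)/(8r)$, they show that the coefficients are asymptotically sufficient **if and only if** $2^j/n^\beta\to\infty$, where

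$$
\beta=\begin{cases}\dfrac{K}{2s+q(K-1)}, & s\le q/2,\\[2mm] \dfrac1{2s}, & q/2<s\le 2r,\\[2mm] \dfrac{q+4r}{4r(2s+q)}, & s>\max(q/2,\,2r).\end{cases}\qquad(1)
$$

The integer $K$ is defined in 2.3 and equals $r$ when $q=1$. Thus every smoothness is covered for the cubic box spline up to dimension eight, and for linear binning up to dimension four.

Section 2 gives the definitions, section 3 the algorithm, and section 4 the lower bounds and the case of sparse cells. Section 5 derives (1) and section 6 concludes. The longer proofs are in the appendix.

## 2. MULTIRESOLUTION COEFFICIENTS AND ASYMPTOTIC SUFFICIENCY

We work on the torus $(\mathbb R/\mathbb Z)^q$ and fix $s>0$, $L>1$ and an integer $r\ge2$. The norm of $C^s$ is the sum of the suprema of the derivatives of order less than $s$ and the Hölder constants, of exponent $s-\lceil s\rceil+1$, of the highest ones. Let $\mathcal F$ be the set of densities with $\|f\|_{C^s}\le L$ and $f\ge1/L$. Positive constants $c,C$ may change from line to line and do not depend on $n$, $j$ or $f$.

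### 2.1. DEFINITION

Let $\theta_r$ be the $r$-fold convolution of the indicator of $[0,1]$. For $j\ge0$ put $h=2^{-j}$, and call the cubes $h(k+[0,1)^q)$ *cells*. Let $B_k$ be the periodization of $\prod_i\theta_r(x_i/h-k_i)$. Let $V_j$ be the span of these $h^{-q}$ functions and $P$ the orthogonal projection on $V_j$. The *coefficients* of a sample $X=(X_1,\dots,X_n)$ are

$$T=(T_k)_k,\qquad T_k=\sum_{t=1}^nB_k(X_t).$$

### 2.2. DEFINITION

The *deficiency* of the coefficients is

$$\Delta_{n,j}=\inf\ \sup_{f\in\mathcal F}\ \mathrm{TV}\big(\text{law of }Y,\ f^{\otimes n}\big),$$

where $X\sim f^{\otimes n}$ and the infimum is over all Markov kernels that produce $Y$ from $T$. The coefficients at levels $j=j_n$ are *asymptotically sufficient* if $\Delta_{n,j}\to0$.

In that case, for losses in $[0,1]$, any procedure based on $X$ can be replaced by one based on $T$ with a uniformly vanishing change in risk. Since $V_j\subset V_{j+1}$, the deficiency does not increase with $j$.

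### 2.3. DEFINITION

Consider the nonperiodic splines on $\mathbb R^q$ with $h=1$. Let $K$ be the least $m$ for which no measurable map recovers the set $\{x_1,\dots,x_m\}$ from its coefficients for almost every $(x_1,\dots,x_m)$.

### 2.4. LEMMA

$r\le K\le\lceil r^q/q\rceil$.

*Proof.* The coefficients determine the power sums of order less than $r$ of the projections on every line. These determine any set of fewer than $r$ points. On the other hand, the coefficients of $m$ points in one cell are a function of $r^q-1$ polynomial moments. If $mq\ge r^q$, the rank theorem and Fubini's theorem exclude recovery almost everywhere. ∎

## 3. AN ALGORITHM TO REBUILD THE SAMPLE

### 3.1. THEOREM

*Let $2^j\ge3r$, and let $f_0,f_1$ be densities with values in a fixed compact subinterval of $(0,\infty)$. For every $n$, the total variation distance between the laws of $T$ under $f_0$ and $f_1$ is at most*

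$$C\big(\sqrt n\,\|P(f_1-f_0)\|_2+h^{-q/2}\|f_1-f_0\|_2\big).$$

*Proof.* See appendix A.

The second term does not depend on $n$. Hence $f$ can be exchanged for a log-spline density that the full sample would easily distinguish from it.

### 3.2. STEPS OF THE ALGORITHM

For $g\in\mathcal F$, let $R_g$ be the following operation on the coefficients of $m$ observations:

a) Draw a sample from $g^{\otimes m}$ conditioned to have these coefficients.

b) Compute its coefficients $T'$ of order $r'=\max(r,\lceil s\rceil)$ at the same level.

c) Return a uniform sample of size $m$ conditioned to have coefficients $T'$.

The density of the first sample has an error of order $h^r$ that oscillates from knot to knot. The second draw removes this oscillation. The complete algorithm uses pilot estimators specified in B.4.

**Step 1.** If $s\le r$, return a uniform sample conditioned to have coefficients $T$, and stop.

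**Step 2.** Compute from $T$ a randomized pilot estimator $g\in\mathcal F$.

**Step 3.** If $s\le2r$, return $R_g(T)$ and stop.

**Step 4.** Draw from $g^{\otimes n}$ conditioned on $T$. Divide the result into two halves and compute their coefficients $T^{(1)},T^{(2)}$.

**Step 5.** Compute a pilot $g_1$ from $T^{(1)}$ and put $Y^{(2)}=R_{g_1}(T^{(2)})$. Compute a pilot $g_2$ from $Y^{(2)}$ and put $Y^{(1)}=R_{g_2}(T^{(1)})$. Return $(Y^{(1)},Y^{(2)})$.

The alternating use of two halves follows Nussbaum (1996). Here the halves must first be manufactured, since only the total $T$ is observed. Define

$$\rho=\begin{cases}\sqrt n\,h^s,&s\le2r,\\ h^{2r}\,n^{(q+4r)/(4s+2q)},&s>2r.\end{cases}$$

### 3.3. THEOREM

*If $s\le r$, then $\Delta_{n,j}\le C\rho$. If $s>r$, then for every $1\le M\le1/(2h)$,*

$$\Delta_{n,j}\le C\big(\rho+h^{r-q/2}M^{r-s}+n^{-1/2}M^{s+q}\big).\qquad(2)$$

*Proof.* See appendix B.

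## 4. THE INFORMATION THAT CANNOT BE RECOVERED

### 4.1. THEOREM

*Fix $\kappa>0$, and let $n\ge r^q$ and $nh^q\ge\kappa$. For all $q$, $r$ and $s$,*

$$\Delta_{n,j}\ge c\min(1,\rho).$$

*Under the same conditions, $\Delta_{n,j}\to1$ whenever $\rho\to\infty$.*

*Proof.* See appendix C.

When most cells are empty, most observations can be read exactly from $T$. Only clusters of at least $K$ points cause a loss.

### 4.2. THEOREM

*Let $s\le r$, $\lambda=nh^q$ and $\mu=n\lambda^{K-1}$.*

*a) If $\lambda\le c$, then $\Delta_{n,j}\le Ch^s\sqrt\mu$.*

*b) If $\lambda\to0$ and $\liminf\mu h^{2s}>0$, then $\liminf\Delta_{n,j}>0$.*

*Proof.* See appendix D.

## 5. THE NECESSARY AND SUFFICIENT LEVEL OF RESOLUTION

### 5.1. THEOREM

*Assume that $q\le2r$, or $s\le r$, or $s\ge q(q+6r)/(8r)$. Then, with $\beta$ given by (1), every sequence of levels satisfies*

$$\Delta_{n,j_n}\to0\iff 2^{j_n}/n^\beta\to\infty.$$

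*Proof.* Suppose first that $s\le q/2$. The assumption then forces $s\le r$. We have $\beta\ge1/q$ and $\mu h^{2s}=(hn^\beta)^{2s+q(K-1)}$, so sufficiency follows from 4.2a.

Conversely, let $hn^\beta\ge c$ along a subsequence. Along a further subsequence, either $\lambda\to0$ or $\lambda\ge\kappa>0$. In the first case 4.2b applies. In the second, $\rho\ge c$ and 4.1 applies.

Now let $s>q/2$, so that $\rho=(hn^\beta)^{\min(s,2r)}$. Here $\beta<1/q$. This is clear for $s\le2r$. For $s>2r$ it amounts to $s>q^2/(8r)$, which the assumption implies. Hence $hn^\beta\ge c$ implies $nh^q\ge\kappa$, and necessity follows from 4.1.

For sufficiency, let $\rho\to0$. The case $s\le r$ is immediate from 3.3. If $s>r$ and $q\le2r$, let $M\to\infty$ slowly in (2).

In the remaining case, $s>q>2r$. By monotonicity in $j$ we may assume $h\ge n^{-\beta}/\log n$. Take $M=n^{1/(2s+2q)}/\log n$, which is admissible because $\beta>1/(2s+q)$. Then (2) tends to zero if $(q/2-r)\beta<(s-r)/(2s+2q)$, that is, if

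$$\frac{q^2}{8r}+\frac q4-r<(s-r)\frac{2s+q}{2s+2q}.$$

The right side exceeds $s-r-q/2$, so this holds when $s\ge q^2/(8r)+3q/4$. ∎

### 5.1.1. COROLLARY

*In any dimension, if $s\le\max\{q/2,\ q^2/(8r)\}$, no sequence of levels with $O(n)$ coefficients is asymptotically sufficient. If $q\le2r$ and $s>q/2$, some sequence with $o(n)$ coefficients is.*

*Proof.* In the first case, $nh^q\ge\kappa$ implies $\rho\ge c$, and 4.1 applies. In the second, $\beta<1/q$. ∎

Table 5.1 illustrates the theorem in dimension three.

**Table 5.1.** Exponent $q\beta$ of the critical number of coefficients $n^{q\beta}$ for $q=3$. The exponent obtained from log-spline approximation is in brackets.

| | $s=2$ | $s=4$ | $s=8$ | $s=16$ |
|---|---|---|---|---|
| Linear binning | 3/4 [3/4] | 3/8 [3/4] | 33/152 [3/4] | 33/280 [3/4] |
| Cubic box spline | 3/4 [3/4] | 3/8 [3/8] | 3/16 [3/8] | 57/560 [3/8] |

## 6. CONCLUSIONS

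For periodic Hölder densities bounded away from zero, and $q\le2r$, we have determined the levels at which the empirical spline coefficients can replace the sample in all decision problems with bounded loss. For $s>r$, polynomially fewer coefficients are needed than approximation theory indicates. For $s<q/2$, the answer is expressed through the integer $K$, which we have bounded but not computed in general.

The threshold remains open when $q>2r$ and $r<s<q(q+6r)/(8r)$, although Theorems 3.3 and 4.1 hold there. The algorithm uses $s$ and $L$, treats the coefficients as exact real numbers, and is not claimed to be fast.

## REFERENCES

Axelrod, B., Garg, S., Han, Y., Sharan, V., and Valiant, G., 2022. On the statistical complexity of sample amplification. arXiv:2201.04315.

Bally, V., and Caramellino, L., 2016. Asymptotic development for the CLT in total variation distance. Bernoulli, 22: pp. 2442–2485.

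Barron, A. R., and Sheu, C.-H., 1991. Approximation of density functions by sequences of exponential families. Annals of Statistics, 19: pp. 1347–1369.

Bramble, J. H., and Schatz, A. H., 1977. Higher order local accuracy by averaging in the finite element method. Mathematics of Computation, 31: pp. 94–111.

Brown, L. D., and Zhang, C.-H., 1998. Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. Annals of Statistics, 26: pp. 279–287.

Carter, A. V., 2002. Deficiency distance between multinomial and multivariate normal experiments. Annals of Statistics, 30: pp. 708–730.

de Boor, C., 1976. A bound on the $L_\infty$-norm of $L_2$-approximation by splines in terms of a global mesh ratio. Mathematics of Computation, 30: pp. 765–771.

García-Fernández, R. M., and Palacios-González, F., 2022. Multiresolution approximation and consistent estimation of a multivariate density function. Journal of Statistical Computation and Simulation. DOI: 10.1080/00949655.2022.2044480.

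Hall, P., and Wand, M. P., 1996. On the accuracy of binned kernel density estimators. Journal of Multivariate Analysis, 56: pp. 165–184.

Jones, M. C., and Lotwick, H. W., 1984. A remark on Algorithm AS 176. Applied Statistics, 33: pp. 120–122.

Le Cam, L., 1986. Asymptotic Methods in Statistical Decision Theory. Springer, New York.

Nussbaum, M., 1996. Asymptotic equivalence of density estimation and Gaussian white noise. Annals of Statistics, 24: pp. 2399–2430.

Ray, K., and Schmidt-Hieber, J., 2018. The Le Cam distance between density estimation, Poisson processes and Gaussian white noise. Mathematical Statistics and Learning, 1: pp. 101–170.

Reiß, M., 2008. Asymptotic equivalence for nonparametric regression with multivariate and random design. Annals of Statistics, 36: pp. 1957–1982.

Schumaker, L. L., 2007. Spline Functions: Basic Theory, 3rd edition. Cambridge University Press.

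Stam, A. J., 1959. Some inequalities satisfied by the quantities of information of Fisher and Shannon. Information and Control, 2: pp. 101–112.

# APPENDIX

## A. THE LAW OF THE COEFFICIENTS

### A.1. STANDARD FACTS

Let $2^j\ge3r$. The $B_k$ that do not vanish on a cell form there a basis of the polynomials of degree less than $r$ in each variable. Thus $\|p\|_\infty\le Ch^{-q/2}\|p\|_2$ on $V_j$. Moreover, there are functions $\tilde B_k$, each supported in one cell of the support of $B_k$, with $|\tilde B_k|\le Ch^{-q}$ and $\int\tilde B_kB_l=\delta_{kl}$.

Write $H^l$ for the $L^2$ Sobolev spaces. Spline approximation (Schumaker, 2007) and the uniform boundedness of $P$ on $L^\infty$ (de Boor, 1976) give

$$\|u-Pu\|_2\le Ch^r\|u\|_{H^r},\qquad\|u-Pu\|_\infty\le Ch^{\min(s,r)}\|u\|_{C^s}.\qquad(A1)$$

Let $J_Mu$ be a smooth Fourier cutoff of $u$ to the frequencies $|\omega|_\infty\le M$. If $\|u\|_{C^s}\le C$, $M\ge1$ and $l\ge0$ is an integer, the Jackson and Bernstein inequalities give

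$$\|u-J_Mu\|_\infty\le CM^{-s},\quad \|u-J_Mu\|_{H^l}\le CM^{l-s}\ \ (l<s),\quad\|J_Mu\|_{H^l}\le CM^{l-s}\ \ (l\ge s).\qquad(A2)$$

The Hellinger distance $d_H(p_0,p_1)=\|\sqrt{p_0}-\sqrt{p_1}\|_2$ dominates total variation, and its square is subadditive on products. So, when $f_0$ is bounded below,

$$\mathrm{TV}(f_0^{\otimes m},f_1^{\otimes m})\le C\sqrt m\,\|f_0-f_1\|_2.\qquad(A3)$$

### A.2. LEMMA

*Let $A$ be a cube made of unit cells. Let $\Phi:A\to\mathbb R^d$ be continuous and polynomial on each cell, with $1,\Phi_1,\dots,\Phi_d$ linearly independent.*

*a) The image of Lebesgue measure on $A^d$ under $\sum_{t\le d}\Phi(x_t)$ dominates a positive multiple of Lebesgue measure on some cube.*

*b) Let $p_0,p_1\ge c$ be densities on $A$ with $\int\Phi p_0=\int\Phi p_1$. The laws of $S=\sum_{t\le m}\Phi(U_t)$, for independent $U_t$ with density $p_0$ or $p_1$, are at Hellinger distance at most $C\|p_1-p_0\|_2$, uniformly in $m$.*

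*Proof.* a) The partial derivatives of $\Phi$ at interior points of cells span $\mathbb R^d$. Otherwise a nontrivial combination of the $\Phi_i$ would be constant on each cell, and hence on $A$ by continuity. The map is therefore a submersion at some point of $A^d$.

b) Put $e=p_1-p_0$ and $p=p_0+\vartheta e$, $0\le\vartheta\le1$. By symmetry, the Fisher information of $S$ about $\vartheta$ is

$$I(\vartheta)=m^2\,E\big(E[(e/p)(U_m)\mid S]\big)^2.$$

The Hellinger distance is at most $\frac12\int_0^1\sqrt{I(\vartheta)}\,d\vartheta$, so it suffices to prove $I\le C\|e\|_2^2$.

We extract a smooth component from the sum, as in Bally and Caramellino (2016). Group the first $m-1$ observations into batches of size $d$. By a), each batch sum is uniform on a fixed cube with a fixed probability $\alpha>0$. Rescale $\Phi$ so that this cube has unit side. Then

$$S=S_0+Z_N+\Phi(U_m),$$

where $N$ is binomial with parameters $\lfloor(m-1)/d\rfloor$ and $\alpha$, and $Z_N$ is a sum of $N$ independent uniform vectors on $[-\frac12,\frac12]^d$. The three terms are independent given $N$, and $U_m$ is independent of $N$. Conditioning also on $(N,S_0)$ gives $I\le m^2E\,\gamma_N$, where, for fixed $N$,

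$$\gamma_N=\int\frac{\big(\int e(x)\zeta_N(z-\Phi(x))\,dx\big)^2}{\int p(x)\zeta_N(z-\Phi(x))\,dx}\,dz$$

and $\zeta_N$ is the density of $Z_N$. We set $\gamma_0=\int e^2/p$. Always $\gamma_N\le\gamma_0\le C\|e\|_2^2$. Since $E(N+1)^{-2}\le Cm^{-2}$, it remains to prove $\gamma_N\le CN^{-2}\|e\|_2^2$ for large $N$.

We use two properties of $\zeta_N$. First, its one-dimensional factor is even, log-concave and at most one. Its value at $N/4$ is at least $2^{-N}/N$, as is seen by restricting each summand to $[0,\frac12]$. Therefore $\log\zeta_N$ is $C$-Lipschitz on $|z|_\infty\le N/8$.

Second, $\zeta_4$ has finite Fisher information. Reciprocal Fisher information is superadditive under convolution (Stam, 1959), so $\int|\nabla\zeta_N|^2/\zeta_N\le C/N$ for $N\ge4$. Divide $Z_N$ into two independent halves. Then $\nabla^2\zeta_N/\zeta_N$ is the conditional expectation, given $Z_N$, of the tensor product of their scores. Hence $\int|\nabla^2\zeta_N|^2/\zeta_N\le CN^{-2}$.

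Because $\int e=0$ and $\int e\Phi=0$, Taylor's formula bounds the numerator in $\gamma_N$ by

$$C\|e\|_2^2\int_A\int_0^1|\nabla^2\zeta_N(z-t\Phi(x))|^2\,dt\,dx.$$

For $|z|_\infty\le N/10$, the denominator is at least $c\,\zeta_N(z-t\Phi(x))$ for all $t$ and $x$. This region contributes at most $CN^{-2}\|e\|_2^2$. By the inequalities of Jensen and Hoeffding, its complement contributes at most

$$E\big[(e/p)^2(U_m);\ |Z_N+\Phi(U_m)|_\infty>N/10\big]\le C\exp(-cN)\|e\|_2^2.\qquad∎$$

### A.3. PROOF OF THEOREM 3.1

Put $e=f_1-f_0$. By cutting the segment from $f_0$ to $f_1$ into a fixed number of pieces, we may assume that $\|e\|_\infty$ is less than a small constant. Write $e=e_*+\sum_Qe_Q$, where $Q$ runs over the cells and

$$e_*=\sum_k\Big(\int eB_k\Big)\tilde B_k,\qquad e_Q=e\mathbf 1_Q-\sum_k\Big(\int_QeB_k\Big)\tilde B_k.$$

Since $\int eB_k=\int(Pe)B_k$, we have $\|e_*\|_2\le C\|Pe\|_2$. Each $e_Q$ is orthogonal to $V_j$, satisfies $\|e_Q\|_2\le C\|e\mathbf 1_Q\|_2$, and is supported in the cube $A_Q$ of side $(2r-1)h$ concentric with $Q$. All these functions have integral zero and supremum at most $C\|e\|_\infty$. Adding any collection of them to $f_0$ therefore gives a density bounded above and below.

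Adding $e_*$ changes the law of $T$ by at most $C\sqrt n\|Pe\|_2$, by (A3). Divide the cells into a bounded number of classes such that the cubes $A_Q$ in a class are disjoint, and add the $e_Q$ one class at a time.

Such a step preserves the joint law of the numbers of observations in these cubes and of the observations outside them. Given this information, the contributions of the cubes to $T$ are independent. Apply A.2b to each rescaled cube, with $1,\Phi_1,\dots,\Phi_d$ a basis of the splines on it. The squared Hellinger distance of the step is at most

$$C\sum_Qh^{-q}\|e_Q\|_2^2\le Ch^{-q}\|e\|_2^2.\qquad∎$$

## B. ACCURACY OF THE ALGORITHM

We may assume that $\rho$ is less than a small constant, and then so is $h$. The first lemma is a form of the superconvergence known in finite element analysis (Bramble and Schatz, 1977).

### B.1. LEMMA

*Let $s>r$ and $f\in\mathcal F$. Let $P'$ be the orthogonal projection on the splines of level $j$ of any fixed order at least $r$. Then*

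$$\|P'(f\cdot(u-Pu))\|_2\le Ch^{2r}\|u\|_{H^{2r}}.$$

*Proof.* Put $N=1/h$ and $\chi_\omega(x)=\exp(2\pi i\,\omega\cdot x)$. The Fourier transform of $\theta_r$ shows that the complexification of $V_j$ has the orthogonal basis

$$\varphi_\omega=\chi_\omega+\sum_{\nu\ne0}a_\nu(\omega)\chi_{\omega+N\nu},\qquad a_\nu(\omega)=\prod_{i:\,\nu_i\ne0}\Big(\frac{\omega_i}{\omega_i+N\nu_i}\Big)^r,\qquad(B1)$$

indexed by the integer vectors $\omega\in(-N/2,N/2]^q$. We have $\sum_{\nu\neq0}|a_\nu(\omega)|^2\le C(h|\omega|)^{2r}$, and the same bound holds for higher orders.

For a function $z$, let $z_\omega$ be its part with frequencies in $\omega+N\mathbb Z^q$. Let $D_i$ be the forward difference of step $h$ in coordinate $i$, and put

$$[z]^2=\sum_i\|D_i^rz\|_2^2\asymp\sum_\omega(h|\omega|)^{2r}\|z_\omega\|_2^2.$$

Let $\Pi_M$ be the projection on the frequencies $|\omega|_\infty<M$. Since $|\langle z,\varphi_\omega-\chi_\omega\rangle|\le C(h|\omega|)^r\|z_\omega\|_2$,

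$$\|P'z\|_2\le\|\Pi_{N/4}z\|_2+C[z],\qquad\text{and}\qquad\|\Pi_{N/2}z\|_2\le C[z]\ \text{ if }Pz=0.\qquad(B2)$$

Take $z=u-Pu$ with $\|u\|_{H^{2r}}=1$. As $P$ commutes with $D_i$, (A1) gives $\|D_i^lz\|_2\le Ch^{r+l}$ for $0\le l\le r$. By the discrete Leibniz rule, $[z]+[fz]\le Ch^{2r}$.

With $f_1=J_{N/4}f$ we have $\Pi_{N/4}(f_1z)=\Pi_{N/4}(f_1\Pi_{N/2}z)$. Hence

$$\|\Pi_{N/4}(fz)\|_2\le C\|\Pi_{N/2}z\|_2+\|f-f_1\|_\infty\|z\|_2\le Ch^{2r}.$$

Apply the first part of (B2) to $fz$. ∎

### B.2. PROPOSITION

*Let $s>r$ and $f,g\in\mathcal F$, and let $T$ come from $m$ observations of $f$. The law of $R_g(T)$ is within*

$$C\big(\sqrt m\,h^s+h^{r-q/2}\|f-g\|_{H^r}+\sqrt m\,h^{2r}\|f-g\|_{H^{2r}}\big)$$

*of $f^{\otimes m}$ in total variation. The last term is omitted when $s\le2r$.*

*Proof.* Put $u=\log(f/g)=(f-g)\int_0^1(g+t(f-g))^{-1}dt$. Then $\|u\|_{C^s}\le C$, and $\|u\|_{H^l}\le C\|f-g\|_{H^l}$ for integers $l<s$. For $z=u-Pu$, (A1) gives

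$$\|z\|_\infty\le Ch^r,\qquad\|z\|_2\le Ch^r\|f-g\|_{H^r}.\qquad(B3)$$

Let $\tilde f$ be the density proportional to $g\exp(Pu)=f\exp(-z)$. Expanding the exponential,

$$\Big\|\tilde f-f+fz-f\!\int\! fz\Big\|_2\le C\|z\|_\infty\|z\|_2.$$

In particular $\|\tilde f-f\|_2\le C\|z\|_2$. Let $P'$ be the projection of order $r$ or $r'$. Constants are splines, so $|\int fz|\le\|P'(fz)\|_2$, and

$$\|P'(\tilde f-f)\|_2\le C\|P'(fz)\|_2+C\|z\|_\infty\|z\|_2.$$

If $s>2r$, this is at most $Ch^{2r}\|f-g\|_{H^{2r}}$ by B.1. If $s\le2r$, it is at most $Ch^s$: apply B.1 to $J_{1/h}u$, and use (A2) for this function and for the remainder.

By Theorem 3.1, exchanging $f$ and $\tilde f$ changes the law of $T$, and also that of $T'$, by at most the stated bound. The likelihood ratio of $\tilde f^{\otimes m}$ to $g^{\otimes m}$ is a function of $T$. So if $T$ comes from $\tilde f$, part a) of $R_g$ returns exactly a sample from $\tilde f$. Consequently, up to the stated error, part c) receives the coefficients $T'$ of a sample from $f$.

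Now let $P'$ have order $r'$, and let $f^*$ be the density proportional to $\exp(P'\log f)$. By (A1), $\|f^*-f\|_\infty\le Ch^s$. Part c) is exact under $f^*$, so by (A3) its error under $f$ is at most $C\sqrt m\,h^s$. ∎

The last paragraph, with $r'=r$, also proves Theorem 3.3 for $s\le r$.

### B.3. PROPOSITION

*Let $s>r$ and fix $f,g\in\mathcal F$. The pair produced in Step 4 is within $Ch^{r-q/2}\|f-g\|_{H^r}$, in total variation, of the coefficients of two independent half samples from $f$.*

*Proof.* Take $z$ as in (B3). We may assume that $h^{-q/2}\|z\|_2$ is small, since otherwise the bound is trivial. We may also assume $z\ne0$, since otherwise Step 4 is exact.

We match moments by the convexity argument of Barron and Sheu (1991). For $p\in V_j$ put $\Psi(p)=\int f\,(\exp(p-z)-p)$. On the ball $\|p\|_2\le C_1\|z\|_2$ we have $\|p\|_\infty\le1$, and thus

$$\Psi(p)-\Psi(0)\ge c\|p\|_2^2-C\|z\|_2\|p\|_2.$$

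For a large fixed $C_1$ this is positive on the boundary. So $\Psi$ has an interior minimum $p$, and

$$\bar f=f\exp(p-z)=g\exp(Pu+p)$$

satisfies $P(\bar f-f)=0$. In particular $\bar f$ is a density. It is bounded above and below, and $\|\bar f-f\|_2\le C\|z\|_2$.

Step 4 is exact under $\bar f$. Apply Theorem 3.1 to the whole sample and to each half, and use (B3). ∎

### B.4. PROOF OF THEOREM 3.3 FOR $s>r$

From the coefficients of $m$ observations we can compute the real function

$$\hat f_M=\sum_{|\omega|_\infty<M}\Big(\frac1m\sum_t\overline{\varphi_\omega(X_t)}\Big)\chi_\omega,\qquad 1\le M\le\frac1{2h}.$$

The frequencies of $\varphi_\omega-\chi_\omega$ exceed $1/(2h)$ in supremum norm and are disjoint for different $\omega$. Hence (B1) and (A2) give

$$\|E\hat f_M-f\|_2\le CM^{-s},\qquad E\|\hat f_M-E\hat f_M\|_2^2\le CM^q/m.\qquad(B4)$$

Let $\pi$ be the $L^2$ projection on the compact convex set $\mathcal F$. For $f,g\in\mathcal F$ and integers $l<s$, (A2) yields

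$$\|f-g\|_{H^l}\le C\big(M^l\|f-g\|_2+M^{l-s}\big).\qquad(B5)$$

In Step 2 take $g=\pi(\hat f_M+\xi)$. Here $\xi$ is an independent real trigonometric polynomial with frequencies $|\omega|_\infty<M$. Its orthonormal coordinates are independent centred Gaussians with standard deviation $M^{-s-q/2}$.

Put $g^\circ=\pi(E\hat f_M+\xi)$, which is independent of $T$. Comparing two Gaussian shifts given $T$, the laws of $(T,g)$ and $(T,g^\circ)$ differ by at most

$$M^{s+q/2}E\|\hat f_M-E\hat f_M\|_2\le Cn^{-1/2}M^{s+q}.$$

At this cost we may analyse the algorithm with $g^\circ$. By (B4) and (B5), $E\|f-g^\circ\|_{H^r}\le CM^{r-s}$. For $s\le2r$, B.2 now gives (2).

Let $s>2r$ and $W=n^{1/(2s+q)}$, so that $\rho=(hW)^{2r}W^{q/2}$. Unless (2) is trivial, $n\ge2$ and $M\le W\le1/(2h)$. By B.3, Step 4 costs at most $Ch^{r-q/2}M^{r-s}$.

In Step 5 use the pilots $\pi(\hat f_W)$. When computed from a true half sample, they have expected $H^l$ error at most $CW^{l-s}$ for $l=r$ and $l=2r$. Condition on $T^{(1)}$ and apply B.2. It shows that $(T^{(1)},Y^{(2)})$ is within

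$$C\big(\sqrt n\,h^s+h^{r-q/2}W^{r-s}+\sqrt n\,h^{2r}W^{2r-s}\big)\le C\big(\rho+h^{r-q/2}M^{r-s}\big)$$

of the pair formed by $T^{(1)}$ and an independent true half sample. Replace it by that pair, condition on the half sample, and apply B.2 again. This gives (2). ∎

## C. PROOF OF THEOREM 4.1

We compare the number of errors made in many simultaneous binary decisions. This idea appears in Brown and Zhang (1998), Ray and Schmidt-Hieber (2018) and Axelrod et al. (2022). Since $T$ does not split into independent experiments, we condition on the original sample instead.

### C.1. THE PRIOR

We may assume $1/h\ge16n^{1/(2s+q)}$. Otherwise raise $j$ to the first level where this holds. The deficiency does not increase, $nh^q$ stays bounded below, and the new $\rho$ is of order $n^{q/(4s+2q)}$. This suffices for both assertions.

If $s\le2r$, put $W=1/(8h)$. Otherwise let $W$ be the power of two in $[n^{1/(2s+q)},2n^{1/(2s+q)})$. Divide the torus into $G=W^q$ *blocks* of side $1/W$.

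Fix a smooth $\psi$ supported in $(0,1)^q$, with $|\psi|\le1$, that changes sign under $z_1\mapsto1-z_1$ and equals $z_1^r$ on $[\frac18,\frac14]^q$. Let $\psi_b$ be its copy on block $b$. The copy of $[\frac18,\frac14]^q$ is a union of cells, called the *core*. For independent uniform signs $\eta_b$ put

$$f_\eta=1+\sum_b\eta_b\tanh(a\psi_b)=\prod_b\frac{\exp(a\eta_b\psi_b)}{\cosh(a\psi_b)},\qquad(C1)$$

where $a=a_0W^{-s}$. For small $a_0$ we have $f_\eta\in\mathcal F$ and $\frac12\le f_\eta\le2$. With $\tau^2=na^2/G$ and $\sigma=(hW)^r$,

$$\tau\le1,\qquad G\le Cn,\qquad a\le C\tau,\qquad\tau\sqrt G\,\sigma^2\asymp\rho.\qquad(C2)$$

Let $X\sim f_\eta^{\otimes n}$, and let $Y$ be produced from $T$ by a kernel with maximal total variation error $\delta$. The laws of $(\eta,X)$ and $(\eta,Y)$ differ by at most $\delta$. For samples $x,y$ define

$$S_b(x)=a\sum_t\psi_b(x_t),\quad v_b=(\tau\cosh S_b,\ \sinh S_b),\quad u_b=\frac{v_b}{|v_b|},\quad\mathcal E(x,y)=\sum_b|u_b(x)-u_b(y)|^2.$$

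By (C1), given $(X,Y)$ the signs are independent with means $\tanh S_b(X)$.

### C.2. LEMMA

*For $0<\varepsilon<1$,*

$$\Pr\big(\mathcal E(X,Y)<c\,\varepsilon G\sigma^2\big)\le\Big(\frac C{G+C}+\varepsilon\Big)^{1/2}.$$

*Proof.* In each core cell, group the observations in order of their indices into batches of size $r^q$, leaving fewer than $r^q$ over. Let $\mathcal B$ record the cell of every observation, the value of every observation outside the batches, and the moments of each batch of degree less than $r$ in each variable. Then $T$ is a function of $\mathcal B$.

Let $X'$ be a conditionally independent copy of $X$ given $(\eta,\mathcal B,Y)$. By Jensen's inequality and the triangle inequality,

$$\Pr(\mathcal E(X,Y)<t)^2\le\Pr(\mathcal E(X,X')<4t).\qquad(C3)$$

Use local coordinates $y\in[0,1)^q$ in a core cell. A batch contributes $a\sigma\sum(y_{t1}^r-y_{t1}'^{\,r})$ to $S_b(X)-S_b(X')$. Given $\eta$ and the cell labels, these contributions are independent, symmetric and bounded by $Ca\sigma$.

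Their variances are at least $ca^2\sigma^2$. Indeed, by A.2a, $\sum y_{t1}^r$ is not almost surely a function of the recorded moments under the uniform law. Its least mean squared prediction error is therefore positive, and this error changes by a bounded factor under $f_\eta$.

Let $m_b$ be the number of batches in block $b$. Comparing second and fourth moments, the conditional mean of $|S_b(X)-S_b(X')|$ is at least $ca\sigma\sqrt{m_b}$. Since $n\ge r^q$ and $nh^q\ge c$, a core cell holds on average at least $cnh^q$ batches. Thus, given $\eta$, we have $Em_b\ge cn/G$ and $Em_b^2\le C(n/G)^2$, whence $E\sqrt{m_b}\ge c\sqrt{n/G}$. For $F=\sum_b|S_b(X)-S_b(X')|$ we obtain

$$E[F\mid\eta]\ge c\,\tau\sigma G,\qquad\operatorname{Var}(F\mid\eta)\le Cna^2\sigma^2=C\tau^2\sigma^2G.$$

The variance bound follows from the Efron–Stein inequality, applied first to the batches given the labels and then to the labels. Changing one label adds or removes at most two batches, and so changes the conditional mean of $F$ by at most $Ca\sigma$. By Cantelli's inequality, $F\ge c\tau\sigma G$ with probability at least $G/(G+C)$.

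The determinant of $v_b(X)$ and $v_b(X')$ has absolute value $\tau|\sinh(S_b(X)-S_b(X'))|$. Hence

$$\tau|S_b(X)-S_b(X')|\le|u_b(X)-u_b(X')|\,|v_b(X)|\,|v_b(X')|,$$

and by the Cauchy–Schwarz inequality,

$$\tau^2F^2\le\mathcal E(X,X')\sum_b|v_b(X)|^2|v_b(X')|^2.$$

Given $\eta$, the variable $S_b(X)/\tau$ is a sum of independent bounded terms, and its mean and variance are bounded, by (C2). Bennett's inequality bounds each of its exponential moments. Since $|v_b|\le\tau\exp(2|S_b|/\tau)$, we get $E|v_b(X)|^4\le C\tau^4$, and likewise for $X'$.

The last sum is therefore at most $CG\tau^4/\varepsilon$ with probability at least $1-\varepsilon$. So $\mathcal E(X,X')\ge c\varepsilon G\sigma^2$ outside an event of probability at most $C/(G+C)+\varepsilon$. Apply (C3). ∎

### C.3. THE TEST

With independent uniform variables $\xi_b$ on $[0,1]$, put

$$N(x)=\sum_b\mathbf 1\Big\{\xi_b\le\tfrac12-\tfrac14\big\langle(\tau,\eta_b),u_b(x)\big\rangle\Big\}.$$

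The laws of $N(X)$ and $N(Y)$ differ by at most $\delta$. Let $w_b=(\tau,\tanh S_b(X))=|w_b|\,u_b(X)$. Given $(X,Y)$, the counts $N(X)$ and $N(Y)$ are each sums of independent Bernoulli variables, with respective parameters

$$p_b=\tfrac12-\tfrac14|w_b|,\qquad p_b'=p_b+\tfrac18|w_b|\,|u_b(X)-u_b(Y)|^2.$$

In particular $p'_b\ge p_b$, and $\Gamma=\sum_b(p'_b-p_b)\ge\tau\,\mathcal E(X,Y)/8$.

Let $\bar p=\sum_bp_b$ and $t_0=E\bar p$. Changing one observation changes $\bar p$ by at most $a$. Changing one sign changes $f_\eta$ by at most $a/G$ in total variation, and thus changes $E[\bar p\mid\eta]$ by at most $na^2/G\le1$. The Efron–Stein inequality gives $\operatorname{Var}\bar p\le CG$.

By C.2 with a small fixed $\varepsilon$, and by Chebyshev's inequality, there is a constant $A>4$ such that the event

$$|\bar p-t_0|\le(A-4)\sqrt G,\qquad\Gamma\ge c\rho\sqrt G\qquad(C4)$$

has probability at least $c$. Let $\phi$ increase linearly from $0$ to $1$ on $[t_0-A\sqrt G,\,t_0+A\sqrt G]$ and be constant on either side. The conditional mean of $\phi(N(Y))-\phi(N(X))$ is always nonnegative.

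On (C4), raise the parameters one at a time from $p_b$ towards $p_b'$ until the total increase is $\min(\Gamma,\sqrt G)$. Raising one parameter by $d$ increases the mean of $\phi$ by $d\,E[\phi(N'+1)-\phi(N')]$, where $N'$ is the sum of the other variables. The mean of $N'$ is within $2\sqrt G$ of $\bar p$ and its variance is at most $G/4$. So $N'$ and $N'+1$ lie in the linear range with probability at least $3/4$, and the increase is at least $3d/(8A\sqrt G)$. Summing and taking expectations gives $\delta\ge c\min(1,\rho)$.

Finally, both $N(X)-t_0$ and $N(Y)-\Gamma-t_0$ have second moment at most $CG$. Test whether the count exceeds $t_0+c\varepsilon\rho\sqrt G$, with $c$ small. By C.2 and Chebyshev's inequality,

$$1-\delta\le\frac C{\varepsilon^2\rho^2}+\Big(\frac C{G+C}+\varepsilon\Big)^{1/2}.$$

By (C2), $G\ge c\rho^2$. Let $\rho\to\infty$ and then $\varepsilon\to0$. ∎

## D. PROOF OF THEOREM 4.2

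Link two points if the indices of their cells differ by at most $r$ in every coordinate, and call the connected components *clusters*. The *footprint* of a cluster is the set of $k$ such that the support of $B_k$ contains one of its cells.

Almost surely the footprints are the connected components of $\{k:T_k>0\}$, with diagonal neighbours counted as adjacent. Since $\sum_kB_k=1$, the vector $T$ reveals the footprint, size and coefficients of every cluster. Once the indices are assigned to footprints, conditioning on $T$ imposes a separate condition on each cluster. Hence, under any $f$, the unordered clusters are independent given $T$.

### D.1. PROOF OF PART a)

Draw a uniform sample conditioned on $T$. Clusters with fewer than $K$ points are recovered exactly. By (A1), $\log f$ is within $Ch^s$ of a spline. For a cluster of size $m$, the ratio of its conditional laws under $f$ and under the uniform density therefore lies between $\exp(\pm Cmh^s)$. Their squared Hellinger distance is at most $Cm^2h^{2s}$.

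Counting spanning trees, the expected number of clusters of size $m\ge2$ is at most

$$\binom nm m^{m-2}(Ch^q)^{m-1}\le n(C\lambda)^{m-1}.$$

For small $\lambda$ it follows that

$$\Delta_{n,j}^2\le Ch^{2s}\sum_{m\ge K}m^2\,n(C\lambda)^{m-1}\le Ch^{2s}\mu.\qquad∎$$

### D.2. PROOF OF PART b)

The assumptions give $\mu\to\infty$. Suppose that, along a subsequence, some kernels have error $\delta\to0$.

Fix a large power of two $M$. Use the prior (C1) with blocks of side $h/M$ and $a=a_0\mu^{-1/2}$. Now $\psi$ is any smooth function supported in $(0,1)^q$ that changes sign under $z_1\mapsto1-z_1$, with $|\psi|\le1$ and $\int\psi^2\ge1-1/M$. Since $\mu^{-1/2}\le Ch^s$, we have $f_\eta\in\mathcal F$ for a small fixed $a_0=a_0(M)$. Constants in $O(1/M)$ below do not depend on $M$.

Let $\mathcal C$ be the set of connected $K$-tuples at scale $h=1$ whose first point lies in the unit cell, and put $\nu=|\mathcal C|/K!$. We have $f_\eta=1+o(1)$ uniformly, and a connected tuple is isolated with probability $1-O(\lambda)$. Consider a bounded symmetric function $\phi$ of the rescaled tuple, invariant under integer translations. Uniformly in $\eta$, its expected sum over the clusters of size $K$ is

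$$\mu\big(\nu\cdot\operatorname{mean}_{\mathcal C}\phi+o(1)\big).\qquad(D1)$$

**The kernel cannot locate all clusters.** Consider the Lebesgue conditional law of an unordered $K$-tuple given its coefficients. Let $\pi_M$ be the largest probability that it gives to one multiset of blocks. As $M\to\infty$, $\pi_M$ decreases to the largest atom of this law.

The mean of this atom over $\mathcal C$ is less than one. Otherwise connected $K$-tuples would be recoverable almost everywhere. Disconnected ones are recoverable by minimality of $K$, so this would contradict Definition 2.3. Thus $\operatorname{mean}_{\mathcal C}\pi_M\le1-c_0$ for some $c_0>0$ and all large $M$.

Call a cluster of $X$ of size $K$ *located* if some cluster of $Y$ has the same multiset of blocks. The only candidate is the cluster of $Y$ with the same footprint, and it is determined by $(T,Y)$. Given $(\eta,T,Y)$, the probability of being located is therefore at most $(1+o(1))\pi_M$. By (D1),

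$$E\,\#\{\text{located clusters}\}\le\mu\big((1-c_0)\nu+o(1)\big).\qquad(D2)$$

**A statistic that detects this.** Call a cluster *simple* if it has exactly $K$ points, in distinct blocks. For a sample $x$, let $N(x)$ be its number of simple clusters. Let $I(x)=\mathbf 1\{N(x)\le M\mu\}$ and

$$Z(x)=I(x)\sum_{x_t\text{ in a simple cluster}}\ \sum_b\eta_b\psi_b(x_t).$$

Let $U$ be the number of $K$-subsets of $X$ with diameter at most $(r+1)Kh$ in the supremum distance. Counting disjoint and overlapping pairs of subsets gives $EU^2\le C\mu^2$. As $N(X)\le U$, we have $E[N(X)(1-I(X))]\le C\mu/M$.

A point of a simple cluster is alone in its block. Its term therefore has posterior mean $\psi_b(X_t)\tanh(a\psi_b(X_t))$. The set $\mathcal C$ is a union of products of cells, and a fraction $O(1/M)$ of it is not simple. So (D1) gives

$$EZ(X)=a\mu\big(K\nu+O(1/M)+o(1)\big).\qquad(D3)$$

For a simple cluster $\gamma$ of $Y$, let $n_\gamma$ be the number of points of $X$ in its blocks. We have $n_\gamma\le K-1+\binom{n_\gamma}K$. Also, $|\tanh S_b(X)|$ is at most $a$ times the number of points of $X$ in block $b$. Thus

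$$\big|E[Z(Y)\mid X,Y]\big|\le a\big((K-1)N(Y)I(Y)+U'\big),\qquad(D4)$$

where $U'\le U$ counts the $K$-subsets of $X$ contained in the blocks of one simple cluster of $Y$.

Such a subset has two points in one block, or is a connected proper subset of a cluster, or is a located cluster. The first two kinds have expected numbers $O(\mu/M)$ and $O(\lambda\mu)$, and the third is bounded by (D2). Moreover, $E[N(Y)I(Y)]\le EN(X)+M\mu\delta\le\mu(\nu+o(1))$. Therefore

$$EZ(Y)\le a\mu\big((K-c_0)\nu+O(1/M)+o(1)\big).$$

Comparing with (D3), for a large fixed $M$ and all large $n$,

$$EZ(X)-EZ(Y)\ge\tfrac12a_0c_0\nu\sqrt\mu.\qquad(D5)$$

Given $(X,Y)$, both statistics have variance at most $KM\mu$. By (D4) and the expression for the posterior means, their conditional means are at most $a(KM\mu+U)$ in absolute value. Their second moments are thus $O(\mu)$ for fixed $M$.

Their laws differ by at most $\delta$. A maximal coupling and the Cauchy–Schwarz inequality give $|EZ(X)-EZ(Y)|=O(\sqrt{\delta\mu})=o(\sqrt\mu)$, which contradicts (D5). ∎
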